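# A short proof of finite termination of the stable homotopy method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ralph's homotopy method for a Horizontal Linear Complementarity Problem, HLCP, moves along directions that are shortest within some face of the current tangent cone. His main theorem says that the method reaches a solution after finitely many iterations, provided such a "face-stable" direction exists and is used at every iterate. We give a short proof under the same hypothesis. An infinite run would converge, and the chord to its limit would be admissible at every late iteration. At the fastest of these iterations this contradicts the stepsize rule. No analysis of cycles is needed. For globally metrically regular HLCPs we also prove two companion results directly: local minimizers of the direction-finding subproblem are stable, and for almost all starting points the associated linear independence conditions hold before the end of the path.

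**Key words:** horizontal linear complementarity problem, homotopy method, finite termination, face-stable direction, global metric regularity, MPCC-LICQ.

## 1 Introduction

Given $M,N\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$, the Horizontal Linear Complementarity Problem, HLCP, asks for $x,y\in\mathbb R^n$ such that

$$
0=L(x,y)=Mx+Ny+q,\qquad 0\le x\perp y\ge 0. \tag{1}
$$

Ralph [3] solves (1) by following a piecewise affine path of nonnegative complementary pairs, along which the residual shrinks by the factor $1-t$ as $t$ goes from $0$ to $1$. For square systems such paths are generically locally unique, and the classical termination arguments rest on this; see [2]. When $n>m$ there can be many ways to continue the path, and one must exclude an infinite sequence of ever shorter steps. The main theorem of [3], Theorem 3.5 there, does so whenever each direction is *face-stable*, that is, of least Euclidean norm among the admissible directions in some face of the tangent cone.

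Our purpose is to give a simpler proof of that theorem, with no additional hypothesis.

The proof in [3], the only one we know of, is an argument against cycling. It labels each iteration by a triple of faces, selected through their relative interiors. This needs a preliminary lemma on the faces of a nonconvex set, and a reformulation of face-stability. It then uses the equality case of the triangle inequality to show that the triple of the fastest iteration cannot recur, and eliminates the remaining triples recursively.

The closest other argument is due to Bringmann, Cremers, Krahmer and Möller [1, Theorem 10], for a least-norm homotopy in $\ell_1$-regularized least squares. There, convexity eventually makes the chord across two consecutive steps admissible. The speed must then increase at every step, although it has only finitely many possible values. For the HLCP such chords need not be admissible, as Example 1.1 shows.

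We take from [3] the idea of comparing a fastest step with a chord. The use of a convex combination and uniqueness of the least-norm point to finish the comparison appears in [1]. Localising at a possible accumulation point of breakpoints is familiar from the study of Zeno behaviour, e.g. [5]. Our contribution is to draw the chord *to the limit of a supposedly infinite run*. This chord is admissible at every late iteration, whichever face is in use. There is then no need to label iterations or to wait for a face to recur, so the triples, the relative interiors and the recursion all disappear.

Section 2 fixes notation. Section 3 states the method and proves the theorem. Sections 4 and 5, which assume global metric regularity, give direct proofs of the companion results of [3] on stability and on generic linear independence. No proof relies on a result from the papers cited. We do not revisit the active set solver that [3] adapts from earlier work to compute directions; our results apply however the directions are computed.

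A small example shows the obstacle created by nonconvexity.

**Example 1.1** Take $m=n=1$ and $L(x,y)=-x+2y-2$, and start at $(1,0)$. The path is unique. It reaches the origin at $t=1/3$ with velocity $(-3,0)$, and then the solution $(0,1)$ with velocity $(0,3/2)$. The speed falls, and the chord $(-1,1)$ across the two steps is not tangent to the complementarity set at $(1,0)$.

## 2 Branches, faces and metric regularity

The norm is Euclidean throughout. Write $z=(x,y)\in\mathbb R^{2n}$ and $A=[M\ N]$, so that $L(z)=Az+q$. Let $\operatorname{supp}z=\{i:z_i\ne0\}$ and

$$
\mathcal P=\{(x,y):0\le x\perp y\ge0\}.
$$

The set $\mathcal P$ is the union of its *branches*

$$
P_B=\{z\ge0:\operatorname{supp}z\subset B\},
$$

where $B\subset\{1,\dots,2n\}$ contains exactly one of $i$ and $n+i$ for each $i\le n$. For $z\in P_B$, the tangent cone $T(z|P_B)$ is a product of $2n$ factors. The $i$th factor is $\mathbb R$ if $i\in\operatorname{supp}z$, it is $\mathbb R_+$ if $i\in B\setminus\operatorname{supp}z$, and it is $\{0\}$ otherwise. The tangent cone $T(z|\mathcal P)$ is the union of these cones over the branches containing $z$.

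As in [3], a *face* of $T(z|\mathcal P)$ means a nonempty face of one of these products. It is obtained by replacing any number of the factors $\mathbb R_+$ by $\{0\}$. Two facts can be read off.

**(F1)** Each face of $T(z|\mathcal P)$ is a closed convex cone containing every $w$ with $\operatorname{supp}w\subset\operatorname{supp}z$.

**(F2)** Only finitely many cones occur as faces, as $z$ ranges over $\mathcal P$.

For $p\in\mathbb R^m$ let $\mathcal F(p)=\{z\in\mathcal P:L(z)=p\}$. The HLCP is *globally metrically regular* if, for some finite $\gamma\ge0$,

$$
\operatorname{dist}(z\,|\,\mathcal F(p))\le\gamma\|L(z)-p\|\qquad\text{for all }z\in\mathcal P,\ p\in\mathbb R^m, \tag{2}
$$

where the distance to the empty set is $\infty$. The least such $\gamma$ is the *modulus* of regularity. We do not assume (2) until Section 4.

## 3 Finite termination of the homotopy method

### 3.1 The method

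At an iterate $z^k\in\mathcal P$, directions are drawn from the system

$$
Ad=-L(z^k),\qquad d\in T(z^k|\mathcal P). \tag{3}
$$

**Homotopy Method** [3, §3.1]

0. **Initial conditions.** Given $z^0\in\mathcal P$, set $p^0=L(z^0)$, $t_0=0$ and $k=0$.
1. **Direction.** Choose a solution $d^k$ of (3).
2. **Stepsize.** Set $s_k=\max\{s\in(0,1]:z^k+sd^k\ge0\}$.
3. **Update.** Set $z^{k+1}=z^k+s_kd^k$ and $t_{k+1}=t_k+s_k(1-t_k)$.
4. **Stopping test.** If $t_{k+1}=1$, stop. Otherwise increase $k$ by one and return to Step 1.

If $d^k$ solves (3), then $d^k\in T(z^k|P_B)$ for some branch containing $z^k$. So $z^k+sd^k$ is supported in $B$ for all $s$, and is nonnegative for small $s>0$. Hence $s_k$ exists, the segment from $z^k$ to $z^{k+1}$ lies in $P_B$, and $L(z^{k+1})=(1-s_k)L(z^k)$. By induction the method is well defined as long as Step 1 can be carried out, and

$$
z^k\in\mathcal P,\qquad L(z^k)=(1-t_k)p^0,\qquad 0=t_0<t_1<\cdots\le1. \tag{4}
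$$

In particular, if the method stops then its last iterate solves (1).

### 3.2 Face-stable directions

**Definition 3.1** [3, Definition 3.2] *A solution of (3) is face-stable if, for some face $\mathcal K$ of $T(z^k|\mathcal P)$, it is the shortest vector in $\{d\in\mathcal K:Ad=-L(z^k)\}$.*

This set is closed and convex, so its shortest vector is unique. We can now prove [3, Theorem 3.5].

**Theorem 3.2** *Let $z^0\in\mathcal P$. Suppose that (3) has a face-stable solution at each iteration, and that Step 1 chooses any such solution. Then the Homotopy Method is well defined, and stops after finitely many iterations at a solution of (1).*

**Proof.** Only termination remains to be shown, so suppose the method runs for ever. Let $\mathcal K^k$ be a face for which $d^k$ is face-stable, and call $v^k=d^k/(1-t_k)$ the *velocity*. Then $z^{k+1}-z^k=(t_{k+1}-t_k)v^k$. By (4), and because $\mathcal K^k$ is a cone,

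$$
v^k\ \text{ is the unique shortest vector in }\ \{v\in\mathcal K^k:Av=-p^0\}. \tag{5}
$$

So by (F2) there are only finitely many velocities. In particular they are bounded. Hence, as $t_k$ increases to its limit $t^*\le1$, the iterates converge to some $z^*\ge0$.

Choose $k_0$ so that $\operatorname{supp}z^*\subset\operatorname{supp}z^k$ for all $k\ge k_0$. Fix a $k\ge k_0$ for which $\|v^k\|$ is largest, and put

$$
w=\frac{z^*-z^k}{t^*-t_k}=\sum_{j\ge k}\frac{t_{j+1}-t_j}{t^*-t_k}\,v^j .
$$

The weights are positive and sum to one, so $Aw=-p^0$ and $\|w\|\le\|v^k\|$. Also $\operatorname{supp}w\subset\operatorname{supp}z^k$, so $w\in\mathcal K^k$ by (F1). Therefore $w=v^k$ by (5), which says that

$$
z^k+sd^k=z^*\ge0\qquad\text{for }s=\frac{t^*-t_k}{1-t_k}.
$$

But $t_{k+1}<t^*\le1$ gives $s_k<s\le1$, contrary to Step 2. $\square$

**Remarks**

1. The proof uses no regularity, rank or nondegeneracy condition on the data.

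2. It also applies with $\mathcal P$ replaced by any finite union of closed convex polyhedra, however they overlap. Suppose iteration $k$ selects one of these polyhedra, $Q^k\ni z^k$, in whose tangent cone $T(z^k|Q^k)$ the equation $Ad=-L(z^k)$ is solvable. Suppose it takes the shortest such solution, and the largest stepsize in $(0,1]$ that stays in $Q^k$. There are again only finitely many tangent cones, so an infinite run has finitely many velocities and a limit $z^*$. The polyhedra that miss $z^*$ are at positive distance from it, so $z^*\in Q^k$ for all large $k$. This gives both $w\in T(z^k|Q^k)$ and the final contradiction.

3. For an explicit bound one can return to repeated faces, in the spirit of [3]. Suppose $k<l$, $\mathcal K^k=\mathcal K^l$, and $\|v^j\|\le\|v^k\|$ for $k\le j\le l$. The common cone contains $-z^k$, $z^l$ and $d^l$, hence $z^{l+1}-z^k$. The comparison above, with $(z^{l+1},t_{l+1})$ in place of $(z^*,t^*)$, is then contradictory. So in any block of consecutive iterations, the cone of a fastest iteration is used just once. Deleting that iteration leaves two blocks with fewer cones, and by induction a block using $r$ cones has at most $2^r-1$ iterations. There are at most $5^n$ cones, five choices for each complementary pair. The method therefore takes fewer than $2^{5^n}$ iterations, whatever the data.

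## 4 Finding stable directions

From here on we assume (2). Directions are obtained in [3] from the *direction-finding subproblem*

$$
\min\ \tfrac12\|d\|^2\quad\text{subject to}\quad Ad=-L(z^k),\quad d\in T(z^k|\mathcal P). \tag{6}
$$

We show that its local minimizers satisfy the hypothesis of Theorem 3.2 and preserve the constant $\gamma$. The two ideas are those of [3, §4.1]: pass regularity to the tangent cone, and move slightly from the minimizer towards the origin. The projection lemma used there can be bypassed.

**Lemma 4.1** *Assume (2), and let $z\in\mathcal P$ and $T=T(z|\mathcal P)$. For each $e\in T$ and $r\in\mathbb R^m$ there is an $e'\in T$ with $Ae'=r$ and $\|e'-e\|\le\gamma\|Ae-r\|$.*

**Proof.** Let $\rho>0$ be smaller than every positive component of $z$. For $\|h\|\le\rho$ we have $z+h\in\mathcal P$ if and only if $h\in T$. As $T$ is a cone, we may scale $(e,r)$ by a positive factor and assume that $\|e\|+\gamma\|Ae-r\|\le\rho$. Then $z+e\in\mathcal P$. Let $z+e'$ be a nearest point to $z+e$ in the nonempty closed set $\mathcal F(L(z)+r)$. Then $Ae'=r$, and (2) gives the estimate. Finally $\|e'\|\le\rho$, so $e'\in T$. $\square$

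**Proposition 4.2** *Assume (2), and let $z^k\in\mathcal P$. Then (6) has a minimizer. Every local minimizer $d$ is face-stable and satisfies $\|d\|\le\gamma\|L(z^k)\|$.*

**Proof.** The feasible set is closed, and is nonempty by Lemma 4.1 with $e=0$, so a minimizer exists. Let $d$ be a local minimizer and $\mathcal K$ a face containing it. Restricted to $\mathcal K$, problem (6) is convex, so $d$ solves it globally. Thus $d$ is face-stable.

For $0<\epsilon<1$, apply Lemma 4.1 with $e=(1-\epsilon)d$ and $r=-L(z^k)$. It gives a feasible point $e'$ within $\epsilon\gamma\|L(z^k)\|$ of $(1-\epsilon)d$. As $\epsilon\to0$ we have $e'\to d$, so for small $\epsilon$,

$$
\|d\|\le\|e'\|\le(1-\epsilon)\|d\|+\epsilon\gamma\|L(z^k)\|.
$$

This is the required bound. $\square$

**Corollary 4.3** *Assume (2), let $z^0\in\mathcal P$, and let each $d^k$ be a local minimizer of (6). Then the Homotopy Method stops after finitely many iterations at a solution of (1). The piecewise affine path with $z(t_k)=z^k$ satisfies, for all $s,t\in[0,1]$,*

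$$
z(t)\in\mathcal P,\qquad L(z(t))=(1-t)p^0,\qquad \|z(s)-z(t)\|\le\gamma\,|s-t|\,\|p^0\|.
$$

**Proof.** Termination follows from Proposition 4.2 and Theorem 3.2, and the first two relations follow from §3.1. On $[t_k,t_{k+1}]$ the path has speed $\|d^k\|/(1-t_k)\le\gamma\|p^0\|$, which gives the third. $\square$

## 5 Linear independence for almost all starting points

The solver proposed for (6) in [3] relies on a linear independence constraint qualification, the MPCC-LICQ. Write $A_S$ for the columns of $A$ indexed by $S$.

- At a feasible point $d$ of (6), the MPCC-LICQ says that $A_S$ has rank $m$ for $S=\operatorname{supp}z^k\cup\operatorname{supp}d$.
- At a solution $(z,t)$ of the path system $z\in\mathcal P$, $L(z)=(1-t)p^0$, it says that $[A_S\ \,p^0]$ has rank $m$ for $S=\operatorname{supp}z$.

Genericity of these conditions is derived in [3, Proposition 5.1] from Sard's theorem, following [4]. Linear algebra is enough. Here *almost all* means outside a set that has $n$-dimensional measure zero in each branch.

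**Proposition 5.1** *Assume (2). For almost all $z^0\in\mathcal P$, and every solution $(z,t)$ of the path system with $t\ne1$, the MPCC-LICQ holds*

*(a) for the path system at $(z,t)$;*

*(b) at every feasible point of (6), with $z^k=z$.*

**Proof.** Let $R_S$ be the range of $A_S$. Let $\mathcal N$ be the union of those subspaces $R_S$ and $R_S+\mathbb Rq$, over all $S\subset\{1,\dots,2n\}$, that differ from $\mathbb R^m$.

At a point with support $B$, where $P_B$ is a branch, the tangent cone to $\mathcal P$ is the span of $P_B$. Lemma 4.1 with $e=0$ then shows that $L$ maps this span onto $\mathbb R^m$. So $L^{-1}(\mathcal N)$ meets the span in finitely many proper affine subspaces, and $p^0=L(z^0)\notin\mathcal N$ for almost all $z^0$. Fix such a $z^0$.

For (a), let $S=\operatorname{supp}z$. The equation $Az+q=(1-t)p^0$ puts $p^0$ in $R_S+\mathbb Rq$, so this subspace is $\mathbb R^m$. The same equation puts $q$ in $R_S+\mathbb Rp^0$, which is therefore $\mathbb R^m$ too.

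For (b), let $S=\operatorname{supp}z\cup\operatorname{supp}d$. The equation $Ad=-(1-t)p^0$ puts $p^0$ in $R_S$, so $R_S=\mathbb R^m$. $\square$

The method needs these conditions only for $t<1$. The exclusion of $t=1$ from (a), which is not made explicit in [3], is necessary. If $q=0$ and $m\ge2$, then $(z,t)=(0,1)$ solves every path system, and the matrix there has rank at most one.
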